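\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\TD}{\partial_T\mathcal{H}}
\newcommand{\fr}{{\rm free}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

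\title{Sharp Depth Limit for Topological Derivative Based Localization of Small Electromagnetic Inclusions under Multiple Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how deep inside a random medium a topological derivative can see at one frequency. The existing stability analyses use the Born approximation, which breaks down after one mean free path. We treat the full Maxwell equations in a lossless Gaussian medium of radius $L$, in units of the inverse wavenumber, which may be many mean free paths thick. It is proved that the attenuation compensated \emph{image} obeys the single scattering formula, although the \emph{data} do not. At a depth of $d$ mean free paths the error is $e^{d}L^{-1+o(1)}$, and this order is attained. Consequently, the single scattering description of the speckle is valid down to $\frac12\log L$ mean free paths and false beyond. Further, a polarization filter is constructed which locates a dielectric inclusion among permeability fluctuations of size $\sigma$ as soon as its volume exceeds $e^{d}\sigma^{2-\varepsilon}$. Without that filter, the speckle is of order at least $\sigma$.
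\end{abstract}

\section{Introduction}

Topological derivative based imaging locates a small inclusion by asking where the insertion of a trial inclusion most decreases a data misfit. It requires a single back-propagation, and its main reported advantage is robustness in cluttered media. Its resolution and stability were analyzed for scalar waves by Ammari et al.\ \cite{AGJK}, for elasticity in \cite{TDelastic}, and for the Maxwell equations by Wahab \cite{Wahab}; see \cite{WAAZ} for far field data. The conclusion in \cite{Wahab} is that the image consists of a peak of shape $\|\Im\mathbf{\Gamma}\|^2$, where $\mathbf\Gamma$ is the dyadic Green's function, and of a speckle field, which is the medium noise smoothed by the same kernel.

These analyses of medium noise rest on the Born approximation. In a medium of radius $L$ with fluctuations of size $\sigma$, correlated at the scale of the wavelength, the mean free path is of order $\sigma^{-2}$. The approximation thus requires $\sigma^2L\ll1$, that is, a nearly transparent medium. It cannot tell whether the functional works in real clutter, nor at which depth it stops working.

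Imaging beyond the Born regime has been analyzed mathematically in reduced models, such as random travel times \cite{BGPT} and the white noise paraxial equation \cite{GS}, which neglect backscattering. The homogenization regime is treated in \cite{GGGM}. In the physics literature, Aubry and Derode \cite{AD} and Badon et al.\ \cite{Badon} predict imaging depths by comparing an exponentially attenuated echo with a multiple scattering background whose statistics are modelled. That physical picture is the one proved here. On the side of direct problems, transport in weak disorder has been derived for the Schr\"odinger equation by Erd\H{o}s, Salmhofer and Yau \cite{EY,ESY} and by Black, Drogin and Hern\'andez \cite{BDH}; see also \cite{Deloc}. Imaging calls for different information, namely the phase sensitive fluctuations of the outgoing solution at a real frequency, to an accuracy much finer than $\sigma$.

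Our purpose is to give this analysis for the full Maxwell equations, with no absorption and with all orders of scattering retained. There are three results. First, once the data are divided by an explicit deterministic attenuation factor, the image equals its single scattering expression up to an error $e^{d}L^{-1+\varepsilon}$, where $d$ is the optical depth of the search point (Theorem \ref{main}). Second, this error is attained. At depth $d=\beta\log L$ the speckle has size $L^{\max(-1/2,\,\beta-1)+o(1)}$, so that there is a transition at exactly $\frac12\log L$ mean free paths (Theorem \ref{sharp}). Third, when the inclusion and the clutter affect different material parameters, a polarization filter cancels the single scattering speckle and lowers the detectable volume from $\sigma$ to almost $e^d\sigma^2$ (Corollary \ref{loc}). To our knowledge these results are also new for a bounded, but not small, optical thickness.

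Several ideas are borrowed. We compare the medium with a free probability model by the theorems of Bandeira, Boedihardjo and van Handel \cite{BBvH}, and factorize that model on Fock space in the spirit of Lehner \cite{Lehner}. Combining Gaussian concentration with $L^p$ resolvent bounds is an idea of \cite{BDH}, and Lemma \ref{schatten} is an elementary relative of the Schatten class restriction estimates of Frank and Sabin \cite{FS}. The step specific to imaging is Proposition \ref{focus}. It shows that a focused wave equals the attenuated free wave up to $L^{-1/2+\varepsilon}$ in $L^6$, even when nearly all of its energy has been scattered.

Section \ref{form} formulates the problem and collects the tools. Section \ref{frame} introduces the imaging functional and states the results. Sections \ref{eff} and \ref{rand} study propagation in the effective medium and in the random medium. The results are proved in Section \ref{stab} and discussed in Section \ref{conc}. Two deterministic lemmas are proved in the appendices.

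\section{Mathematical formulation}\label{form}

\subsection{Notation}

The background permittivity, permeability and wavenumber are equal to one. We put $\Omega=\{|x|<L\}\subset\RR^3$ with $L$ large, and $\Sp$ is the unit sphere. Scalar products are antilinear in the first argument, and $\la A,B\ra={\rm tr}(A^*B)$ for matrices. We write $\hat f(p)=\int e^{-ip\cdot x}f\,dx$ and identify a Fourier multiplier with its symbol. The norms of $L^r$, of the Schatten class $\fS_r$, and of operators on $L^2$ are $\|\cdot\|_r$, $\|\cdot\|_{\fS_r}$ and $\|\cdot\|$.

\medskip\noindent\textbf{Nota Bene.}\quad $C$ denotes a constant independent of $L$, and $K$ a quantity of the form $(\log L)^C$. Both may change from line to line. An event is \emph{overwhelming} if its complement has probability $O(L^{-N})$ for every $N$. We write $Y=O_*(y)$ if $(\EE|Y|^r)^{1/r}\le C_rKy$ for all $r<\infty$, with $K$ independent of $r$. In that case $|Y|\le L^\varepsilon y$ is overwhelming for every $\varepsilon>0$.

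\subsection{Problem formulation}

Let $\mathcal W$ be real white noise on $\RR^3$. Fix nonzero real radial functions $\phi\in C_c^\infty(\RR^3)$ and $\chi\in C_c^\infty(\{|x|<1\})$ with $\chi\ge0$. The medium noise is
\begin{equation}
\gamma=\sigma\chi_L\,\xi,\qquad \chi_L(x)=\chi(x/L),\qquad \xi=\phi*\mathcal W .
\end{equation}
The field $\xi$ is stationary with covariance $C_\xi=\phi*\phi$. The inclusion is $D=z_D+\rho B_D\subset\Omega$, where $B_D$ is a fixed bounded domain and $z_D$ is deterministic. With fixed $\epsilon_1,\mu_1>0$, the material parameters are
$$
\epsilon=1+(\epsilon_1-1)1_D,\qquad \mu=1+\gamma+(\mu_1-1)1_D .
$$
Fluctuations of the permittivity reduce to this case by $(E,H)\mapsto(H,-E)$. We assume throughout that, for an arbitrary fixed $A_0\geq1$,
\begin{equation}\label{regime}
A_0^{-1}\le\sigma^2L\le A_0\log L,\qquad 0\le\rho\le L^{-1/A_0}.
\end{equation}

For $u=(E,H)$ put $\cD u=(i\nabla\times H,-i\nabla\times E)$. The Maxwell equations read $(\cD-1-V-Q)u=0$, where
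$$
V=\gamma J,\quad J={\rm diag}(0,I_3),\qquad Q=q1_D,\quad q={\rm diag}\big((\epsilon_1-1)I_3,(\mu_1-1)I_3\big).
$$
The symbol $\cD(p)$ is real symmetric with eigenvalues $0,\pm|p|$. Let $P_0$ be the projection onto its kernel. With $\theta=p/|p|$, the projection for the eigenvalue $|p|$ is $P=P(\theta)=\frac12(\cD(\theta)+\cD(\theta)^2)$. Its range is $\{(E,\theta\times E):E\perp\theta\}$, and $P\cD(y)P=(\theta\cdot y)P$ for $y\in\RR^3$. The outgoing Green's operator is
\begin{equation}\label{G0}
G_0=(\cD-1-i0)^{-1}=-I+(\cD+\cD^2)\,\frac{e^{i|x|}}{4\pi|x|}*{}.
\end{equation}
For $e\in\CC^6$, let $u$ solve $u=e^{i\theta'\cdot x}P(\theta')e+G_0(V+Q)u$. The scattered field behaves like $(2\pi|x|)^{-1}e^{i|x|}\bA(x/|x|,\theta')e$ at infinity, where
$$
\bA(\theta,\theta')e=P(\theta)\int e^{-i\theta\cdot x}(V+Q)u\,dx .
$$

\subsubsection*{Inverse problem}
\textit{Given $\bA$ for one unknown realization of $\gamma$, and given the law of $\gamma$, find $z_D$.}

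\subsection{Electromagnetic Green's operator}

Fix an even real $\psi\in C_c^\infty(-5,5)$ equal to one on $[-4,4]$. Let $G$ be obtained from \eqref{G0} on multiplying the convolution kernel by $\psi(|x|/L)$. Since $1_\Omega G1_\Omega=1_\Omega G_01_\Omega$, replacing $G_0$ by $G$ changes neither the fields in $\Omega$ nor the data. The symbol of $G$ is
$$
G=-I+\big(\cD(p)+\cD(p)^2\big)\frac{h(|p|)-h(-|p|)}{2|p|},\qquad h(r)=i\int_0^\infty\psi(t/L)e^{-it(r-1)}dt .
$$
Here $|h^{(j)}(r)|\le C_j(|r-1|+L^{-1})^{-1-j}$, and $h(r)=(r-1)^{-1}+O(|r|^{-3})$ for $|r|\ge2$.

Fix a real radial symbol $\Pi\in C_c^\infty(\RR^3)$ equal to one for $|p|\le2$. The formula for $G$ shows that, uniformly in $L$,
\begin{equation}\label{Gprop}
G-h(|p|)P=O(1),\qquad (I-\Pi)(G+P_0)=O(|p|^{-1}).
\end{equation}
By Mikhlin's theorem, $G^\sharp=(I-\Pi)G$ is uniformly bounded on $L^r$ for each $1<r<\infty$.

Fix also $\eta\in C_c^\infty(\frac12,2)$ with $0\le\eta\le1$ and $\eta=1$ near $1$, and define the weight
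$$
m=I+n(|p|)P,\qquad n(r)=\eta(r)\big((r-1)^2+L^{-2}\big)^{-1/4}.
$$
Then $I\le m\le CL^{1/2}$, $\int n^2dr\le K$, and
\begin{equation}
G=mUm\quad\text{with}\quad\|U\|\le C .
\end{equation}
The time reversal $\mathcal C(E,H)=(\overline E,-\overline H)$ commutes with $\cD$, $m$ and $V$, and $\mathcal CG\mathcal C=G^*$.

\begin{lem}\label{schatten}
Let $b$ be a matrix symbol with $|b(p)|\le b_0(|p|)$ and $\int_0^\infty b_0(r)^2r\,dr\le K$. Then, for matrix valued functions $F$ and $W$,
$$
\|b^*Fb\|_{\fS_2}\le K\|F\|_{\dot H^{-1/2}},\qquad \|Wb\|_{\fS_4}\le K\|W\|_3,\qquad \|b\|_{L^2\to L^6}\le K .
$$
This applies to $b=\Pi m$, $b=m-I$ and $b=\hat\phi$.
\end{lem}
\begin{proof}
The square of the first norm is at most $C\int|\hat F(p)|^2(b_0^2*b_0^2)(p)\,dp$. In bipolar coordinates, $(b_0^2*b_0^2)(p)\le2\pi|p|^{-1}(\int b_0^2r\,dr)^2$. The second bound follows on taking $F=W^*W$, since $L^{3/2}\subset\dot H^{-1/2}$. It gives $\|Wbf\|_2\le K\|W\|_3\|f\|_2$ for all $W$, which is the third bound.
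\end{proof}

\begin{lem}\label{shell}
Let $b$ be a fixed bounded smooth symbol with $PbP=0$ on $\Sp$. Let $F_1,F_2$ be scalar functions supported in the unit ball, with $C^5$ norms at most $K$. Then $\|mF_1(x/L)\,b\,F_2(x/L)m\|\le KL^{1/2}$.
\end{lem}
\begin{proof}
Since $n^2PbP$ is bounded, $\|mbm\|\le CL^{1/2}$. Let a prime indicate evaluation at $p'$. We have
$$
m(p')^{-1}nP=n(I-P')P+\frac{n}{1+n'}P'P,
$$
whence $|m(p')^{-1}m(p)|\le C(1+L|p-p'|)$. Expanding $F_i$ as a Fourier integral gives $\|m^{-1}F_i(x/L)m\|\le K$, and likewise for $\overline{F_i}$. The claim follows.
\end{proof}

\subsection{Effective medium}

For a deterministic bounded operator $A$, put $\cS(A)=\EE[VAV]$. Its kernel is
$$
\sigma^2\chi_L(x)\chi_L(y)C_\xi(x-y)\,JA(x,y)J .
$$
The map $\cS$ preserves positivity, and
\begin{equation}\label{Sprop}
\|\cS(A^*B)\|^2\le\|\cS(A^*A)\|\,\|\cS(B^*B)\|,\qquad \cS(I)\le\cS(m^2)\le K\sigma^2\chi_L^2 .
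\end{equation}
The last bound holds because $\hat C_\xi*m^2\le K$.

Let $S(p)$ be the Fourier transform of the compactly supported distribution $C_\xi(x)JG_0(x)J$. It is smooth, bounded and independent of $L$, and $\cS(G)=\sigma^2\chi_LS\chi_L$. With the convention $\theta_0=1$, put
$$
S_j(p)=\frac1{4\pi^2}\int_\Sp\hat C_\xi(p-\theta)\,JP(\theta)J\,\theta_j\,d\theta,\qquad j=0,1,2,3 .
$$
Since $\Im G_0=\pi\delta(|p|-1)P$, we have $S_0=2\Im S$. These symbols are covariant under $O(3)$, with $H$ transforming as an axial vector. The stabilizer of $\theta$ acts irreducibly on the range of $P(\theta)$, and the half turn about $\theta$ acts there as $-I$. Hence there are constants $s\in\CC$ and $\mathsf g\in[-1,1]$ such that, on $\Sp$,
\begin{equation}\label{sg}
PSP=sP,\qquad PS_0P=2(\Im s)P,\qquad PS_jP=2\mathsf g(\Im s)\theta_jP\quad(j=1,2,3).
\end{equation}
Moreover $\Im s>0$, because $\hat C_\xi=\hat\phi^2$ is positive almost everywhere.

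The effective potential, the inverse mean free path, the attenuation factor and the \emph{optical depth} are defined by
\begin{equation}
\begin{gathered}
\Sigma=\sigma^2s\chi_L^2,\qquad \nu=2\Im\Sigma,\\
a(z,\theta)=\exp\Big(i\int_0^\infty\Sigma(z+t\theta)dt\Big),\qquad d(z)=\max_{\theta\in\Sp}\int_0^\infty\nu(z+t\theta)dt .
\end{gathered}
\end{equation}
Thus $e^{-d(z)/2}\le|a(z,\theta)|\le1$ and $e^{d(z)}\le L^C$.

As $\Im(\chi_LG\chi_L)\ge0$ and $\Im s^{-1}<0$, the operator $T_\Sigma=\sigma^2\chi_L(s^{-1}-\sigma^2\chi_LG\chi_L)^{-1}\chi_L$ exists and $\|T_\Sigma\|\le C\sigma^2$. One has $(I-G\Sigma)^{-1}=I+GT_\Sigma$. We put
\begin{equation}\label{BS}
G_\Sigma=(I+GT_\Sigma)G,\qquad \cB_\Sigma=(I-Um\Sigma m)^{-1}=I+UmT_\Sigma m .
\end{equation}
Then $G_\Sigma=m\cB_\Sigma Um$ and $\|GT_\Sigma\|+\|\cB_\Sigma\|\le K$.

\subsection{Polarization tensor}

The operator $I+1_{B_D}P_0q$ on $L^2(B_D)$ is self-adjoint and bounded below by $\min(1,\epsilon_1,\mu_1)$. The polarization tensor of the inclusion is the $6\times6$ matrix given by
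\begin{equation}\label{PT}
\la e',\bM_De\ra=\la e',q(I+1_{B_D}P_0q)^{-1}e\ra_{L^2(B_D)},\qquad e,e'\in\CC^6 .
\end{equation}
For a ball, $\bM_D=3|B_D|q(3+q)^{-1}$; compare \cite{AVV}.

\subsection{Gaussian inequalities}

Fix a real orthonormal basis $(k_j)$ of $L^2(\RR^3)$ such that each $\hat k_j$ is supported either in $\{|p|\le L^{-1/2}\}$ or in $\{|p|\ge L^{-1/2}\}$. The variables $g_j=\mathcal W(k_j)$ are independent standard Gaussians. We have $V=\sum g_jV[k_j]$, where $V[k]=\sigma\chi_L(\phi*k)J$. We denote by $\partial F=(\partial F/\partial g_j)_j$ the gradient with respect to the noise, and by $|\partial F|$ its $\ell^2$ norm.

\begin{lem}[See \cite{Pisier} and \cite{BGH}]\label{gauss}
For Lipschitz functions $F$ of the noise with values in $\CC$, respectively in $L^6$, and for $2\le r<\infty$,
$$
\EE|F-\EE F|^r\le C_r\,\EE|\partial F|^r,\qquad \EE\|F-\EE F\|_6^r\le C_r\,\EE\big\|\,|\partial F|\,\big\|_6^r .
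$$
Moreover, if $\mathcal W_t=t\mathcal W+\sqrt{1-t^2}\,\mathcal W'$ with an independent copy $\mathcal W'$, then
$$
\EE[\overline{F_1}F_2]-\EE\overline{F_1}\;\EE F_2=\int_0^1\EE\la\partial F_1(\mathcal W),\partial F_2(\mathcal W_t)\ra\,dt .
$$
\end{lem}
The second inequality is the vector valued inequality of \cite{Pisier}, combined with the equivalence of moments of Gaussian vectors in $L^6$.

Let $c_j$ be the creation operators on the full Fock space, so that $c_i^*c_j=\delta_{ij}$ and $c_j^*$ annihilates the vacuum. To $Y=Y_0+\sum g_jY_j$ one associates
$$
Y_\fr=Y_0\otimes I+\sum Y_j\otimes(c_j+c_j^*) .
$$
The partial vacuum expectation is denoted by $\EE_\fr$. If $Y$ is centered and self-adjoint, then $\|\EE Y^2\|^{1/2}\le\|Y_\fr\|\le2\|\EE Y^2\|^{1/2}$.

\begin{lem}[See {\cite[Theorems 2.1 and 2.8]{BBvH}}]\label{free}
Let $Y=Y_0+\sum g_jY_j$ be a self-adjoint $N\times N$ Gaussian matrix. Put $\varsigma^2=\|\sum_{j\ge1} Y_j^2\|$ and $\upsilon=\sup\|\sum_{j\ge1} t_jY_j\|_{\fS_2}$, the supremum being over $\sum|t_j|^2\le1$. For $t\ge0$, with probability at least $1-e^{-t^2}$, the spectrum of $Y$ lies within distance $C\big((\upsilon\varsigma)^{1/2}(\log N)^{3/4}+\upsilon t\big)$ of that of $Y_\fr$. Moreover, for $\lambda\notin\RR$,
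$$
\|\EE(\lambda-Y)^{-1}-\EE_\fr(\lambda-Y_\fr)^{-1}\|\le\upsilon^2\varsigma^2|\Im\lambda|^{-5}.
$$
\end{lem}

\section{Topological derivative based imaging framework}\label{frame}

Write $P=P(\theta)$ and $P'=P(\theta')$. For a search point $z\in\Omega$, we compensate the data for the mean attenuation on the way in and on the way out:
$$
\bA_z(\theta,\theta')=\frac{\bA(\theta,\theta')}{a(z,\theta)\,a(z,-\theta')} .
$$
A trial inclusion of size $\delta$ and tensor $\bM_S$, placed at $z$ in free space, has the amplitude $\bA^\delta=\delta^3e^{-iz\cdot(\theta-\theta')}P\bM_SP'+O(\delta^4)$. Let $\mathcal F(\theta,\theta')$ be a smooth family of linear maps on matrices, and consider the filtered misfit
$$
\mathcal H=\frac12\iint_{\Sp\times\Sp}\big|\mathcal F[\bA_z-\bA^\delta]\big|^2d\theta\,d\theta' .
$$
Then $-\partial\mathcal H/\partial(\delta^3)$ at $\delta=0$ is the following functional, with $w=P\big(\mathcal F^*\mathcal F[P\bM_SP']\big)P'$.

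\begin{defn}[Topological derivative]
A \emph{filter} is a smooth matrix function $w=PwP'$ on $\Sp\times\Sp$, independent of $L$. The associated topological derivative is $\TD[w]=\Re\cI_w$, where
$$
\cI_w(z)=\iint_{\Sp\times\Sp}e^{iz\cdot(\theta-\theta')}\la w,\bA_z\ra\,d\theta\,d\theta' .
$$
\end{defn}

For a constant matrix $\bM$, define the free space point spread function
$$
\cK_w[\bM](x)=\iint_{\Sp\times\Sp}e^{ix\cdot(\theta-\theta')}\la w,P\bM P'\ra\,d\theta\,d\theta'=O\big((1+|x|)^{-2}\big).
$$

\begin{thm}\label{main}
Assume \eqref{regime}, and let $w$ be a filter. There is a deterministic function $\mathfrak b$, independent of the inclusion, with the following property. For every $\varepsilon>0$, with overwhelming probability, the scattering problem is uniquely solvable and, for all $z\in\Omega$,
\begin{equation}\label{expansion}
\Big|\cI_w(z)-\mathfrak b(z)-\rho^3\cK_w[\bM_D](z-z_D)-\big(\cK_w[J]*\gamma\big)(z)\Big|\le L^\varepsilon\Big(\frac{e^{d(z)}}{L}+\rho^4\Big).
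\end{equation}
If $w(\theta,\theta)=0$ for all $\theta$, one can take $\mathfrak b=0$.
\end{thm}

For $w=PJP'$, the kernel $\cK_w[J]$ is a multiple of $\|\Im\mathbf\Gamma\|^2$. The last two terms on the left of \eqref{expansion} are then the peak and the speckle found in \cite{Wahab} under the Born approximation. The function $\mathfrak b$ is the shadow of the cloud as a whole, and it is removed by discarding the forward direction.

Two filters of the latter kind will be used. Put $\bN_\mu=PJP'$, $\bN_\epsilon=P(I-J)P'$, $c=\theta\cdot\theta'$, and
$$
w_1=|\theta-\theta'|^2\,\bN_\mu,\qquad w_2=|\theta-\theta'|^2\Big(\bN_\epsilon-\frac{2c}{1+c^2}\bN_\mu\Big).
$$
Up to constants, $w_1$ comes from a permeable trial ball and $\mathcal F=|\theta-\theta'|$. The filter $w_2$ comes from a dielectric trial ball, with $\mathcal F$ also projecting orthogonally to $\bN_\mu$. Since $|\bN_\mu|^2=|\bN_\epsilon|^2=(1+c^2)/4$ and $\la\bN_\mu,\bN_\epsilon\ra=c/2$, we have
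\begin{equation}\label{weights}
\la w_1,\bN_\mu\ra=|\theta-\theta'|^2\frac{1+c^2}4,\qquad \la w_2,\bN_\epsilon\ra=|\theta-\theta'|^2\frac{(1-c^2)^2}{4(1+c^2)},\qquad \la w_2,\bN_\mu\ra=0 .
\end{equation}

\begin{thm}\label{sharp}
Suppose that there is no inclusion and that $\hat\phi\ne0$ on $\{|p|=2\}$. Fix $\beta>0$ and $z_0$ with $\chi(z_0)>0$. Let $z=Lz_0$, and let $\sigma$ be such that $d(z)=\beta\log L$. Then, in probability,
$$
\frac{\log|\TD[w_1](z)|}{\log L}\longrightarrow\max\Big(-\frac12,\ \beta-1\Big).
$$
If $\beta<1/2$, then $\sigma^{-1}\TD[w_1](z)$ converges in law to the centered Gaussian of variance $\chi(z_0)^2\|\phi*\cK_{w_1}[J]\|_2^2$ predicted by single scattering. If $\beta>1/2$, its modulus tends to infinity in probability.
\end{thm}

\begin{cor}\label{loc}
Let $B_D$ be a ball, and let $\rho^3=L^{-\lambda}$ with $\lambda>0$. Let $\mathcal Z\subset\Omega$ be a compact search region containing $z_D$, on which $d\le\beta\log L$. Suppose that one of the following holds.
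\begin{enumerate}
\item The inclusion is permeable ($\epsilon_1=1\ne\mu_1$), $w={\rm sign}(\mu_1-1)w_1$, and $\lambda<\min(\frac12,1-\beta)$.
\item The inclusion is dielectric ($\mu_1=1\ne\epsilon_1$), $w={\rm sign}(\epsilon_1-1)w_2$, and $\lambda<1-\beta$.
\end{enumerate}
Then, for every fixed $r>0$, with overwhelming probability all maximizers of $\TD[w]$ over $\mathcal Z$ lie within distance $r$ of $z_D$.
\end{cor}

In the setting of Theorem \ref{sharp} with $z_D=z$, the peak $\rho^3$ is smaller than the speckle whenever $\lambda>\min(\frac12,1-\beta)$. In this sense the threshold in the first case is exact.

\section{Propagation in the effective medium}\label{eff}

Call a smooth function $f=Pf$ \emph{admissible} if it is defined on $\Sp$, or supported in $\{|p|\in{\rm supp}\,\eta\}$, and if $\|f\|_{C^{k_0}}\le K$. Here $k_0$ is a large fixed integer. For $y\in\Omega$ and $f$ of the second kind, let $\Psi_t[f]$ be the wave packet with Fourier transform
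$$
e^{-ip\cdot y-it(|p|-1)}f(p) .
$$
Inside the brackets, $\theta$ stands for $p/|p|$. For $t_0\in\{0,-\infty\}$ and $t\ge t_0$, put
$$
\alpha_t(\theta)=\exp\Big(i\int_{t_0}^t\Sigma(y+t'\theta)dt'\Big),\qquad
\widetilde\alpha_t=\psi\Big(\frac tL\Big)+\int_{t_0}^t\psi\Big(\frac{t-t'}L\Big)\frac{d\alpha_{t'}}{dt'}\,dt' .
$$
Since $\Sigma(y+t\theta)=0$ for $|t|\ge2L$, we have $\widetilde\alpha_t=\alpha_t$ for $|t|\le2L$ and $\widetilde\alpha_t=0$ for $|t|\ge7L$. Define
$$
v_0[f]=\int_{t_0}^\infty\psi(t/L)\Psi_t[f]\,dt,\qquad v[f]=\int_{t_0}^\infty\Psi_t[\widetilde\alpha_tf]\,dt .
$$
Plancherel's theorem gives $\|m^{-1}v_0[f]\|_2\le K$ and $\|v[f]\|_2\le KL^{1/2}$.

\begin{lem}\label{packet}
The following hold for admissible $f$, uniformly in $y\in\Omega$.
\begin{enumerate}
\item[(a)] $|\Psi_t[f](x)|\le K(1+|x-y|)^{-1}\big(1+\big||x-y|-|t|\big|\big)^{-6}$.
\item[(b)] $\|v[f]-v_0[\alpha_0f]\|_\infty\le K/L$.
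\item[(c)] If $F$ is a matrix function supported in $\Omega$ with $|\nabla^jF|\le KL^{-1-j}$ for $j\le6$, then
$$
\Big\|Fv[f]-\int_{t_0}^\infty\Psi_t[F(y+t\theta)\alpha_tf]\,dt\Big\|_2\le K/L .
$$
\item[(d)] $\|m^{-1}\big((I-G\Sigma)^{-1}v_0[f]-v[f]\big)\|_2\le KL^{-1/2}$.
\end{enumerate}
\end{lem}

The next lemma says that $\Sigma$ is a consistent self-energy, and that scattered energy leaves $\Omega$ after about $K$ collisions. Let $\Phi(A)=\cS(G_\Sigma^*AG_\Sigma)$.

\begin{lem}\label{ladder}
We have $\|m(\cS(G_\Sigma)-\Sigma)m\|\le KL^{-1/2}$. Moreover, $\|m\Phi^j(m^{-2})m\|\le K(1-1/K)^j$ for all $j\ge0$, with $K$ independent of $j$.
\end{lem}

The proofs are given in Appendices \ref{appA} and \ref{appB}. It is essential that all losses are polynomial in the optical thickness $\sigma^2L$. An exponential loss would change the constant $\frac12$ in the depth limit.

\section{Propagation in the random medium}\label{rand}

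There is no inclusion in this section. Put
$$
X=mVm,\qquad \cB=(I-UX)^{-1},\qquad R=(I-GV)^{-1}G=m\cB Um .
$$
Let $\mathcal N=\max(\|V\|_\infty/\sigma,\|X\|,\|\cB\|)$, with $\mathcal N=\infty$ if the inverse does not exist.

\subsection{Resolvent estimate}

\begin{prop}\label{res}
There is $K_0=(\log L)^C$ such that $\mathcal N\le K_0$ is overwhelming. With the cutoff $\zeta=\min\big(1,(2-\mathcal N/K_0)_+\big)$, one has
$$
\|\EE[\zeta\cB]-\cB_\Sigma\|\le KL^{-1/2}.
$$
Also $\EE\|X\|\le K$, and this bound remains true if $\chi$ is replaced by one of its derivatives.
\end{prop}

\begin{proof}
\emph{Step 1: the free model.} Let $\ell=\sum mV[k_j]m\otimes c_j$, so that $X_\fr=\ell+\ell^*$. For an operator $A$ on $L^2$ we have $\ell^*A\ell=m\cS(mAm)m$. In particular $\|\ell\|\le K$ by \eqref{Sprop}. Put $\widetilde G=\cB_\Sigma U$. Multiplying out gives
\begin{equation}\label{factor}
I-UX_\fr=\cB_\Sigma^{-1}(I-\widetilde G\ell^*)(I-\widetilde G\ell)-Um\big(\cS(G_\Sigma)-\Sigma\big)m .
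\end{equation}
By induction, $((\widetilde G\ell)^j)^*(\widetilde G\ell)^j=m\Phi^j(m^{-2})m$. Lemma \ref{ladder} therefore gives $\sum_j\|(\widetilde G\ell)^j\|\le K$. Since $\mathcal CG_\Sigma\mathcal C=G_\Sigma^*$, the same bound holds for $\widetilde G^*\ell$. It then holds for the adjoint $\ell^*\widetilde G$, and hence for $\widetilde G\ell^*$.

Both brackets in \eqref{factor} are thus inverted by Neumann series. As $\ell^*$ annihilates the vacuum, $\EE_\fr[(I-\widetilde G\ell)^{-1}(I-\widetilde G\ell^*)^{-1}]=I$. The last term in \eqref{factor} is small by Lemma \ref{ladder}. We obtain
\begin{equation}\label{freebound}
\|(I-UX_\fr)^{-1}\|\le K,\qquad \|\EE_\fr(I-UX_\fr)^{-1}-\cB_\Sigma\|\le KL^{-1/2}.
\end{equation}

\emph{Step 2: reduction to matrices.} Split $V=V_1+V_2$ into the independent contributions of the noise frequencies below and above $L^{-1/2}$. The low frequency part of $\xi$ and its derivatives have variance $O(L^{-3/2})$. The usual tail bound for Gaussian suprema shows that
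$$
\|V_1\|_\infty\le K\sigma L^{-3/4},\qquad \|V_2\|_\infty\le K\sigma,
$$
with overwhelming probability and in mean square. In the same sense, $X_1=mV_1m$ has norm at most $KL^{-1/4}$.

Let $X'=mV_2m-V_2$. Each of its three terms contains the smooth compactly supported symbol $m-I$, so $\EE\|(|x|^2-\Delta)X'\|_{\fS_2}^2\le L^C$. Hence there is a spectral projection $\mathsf E$ of $|x|^2-\Delta$, of rank at most $L^C$, such that $Y=\mathsf EX'\mathsf E$ satisfies $\EE\|X'-Y\|_{\fS_2}^2\le L^{-4}$. Consequently
$$
X=Y+X_1+X_2,\qquad \|X_1\|\le KL^{-1/4},\qquad \|X_2\|\le KL^{-1/2},
$$
with overwhelming probability and in mean square. The same bounds hold for the free versions. In particular $\|Y_\fr\|\le K$, and $\|(I-UY_\fr)^{-1}\|\le K$ by \eqref{freebound}.

Let $k$ be a unit vector with spectrum in $\{|p|\ge L^{-1/2}\}$. By Hardy's inequality, multiplication by $\chi_L$ is uniformly bounded on $\dot H^{\pm1}$. Thus $\|V[k]\|_2\le C\sigma$ and $\|V[k]\|_{\dot H^{-1}}\le C\sigma L^{1/2}$. By Lemma \ref{schatten},
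$$
\|mV[k]m-V[k]\|_{\fS_2}\le K\big(\|V[k]\|_{\dot H^{-1/2}}+\|V[k]\|_2\big)\le KL^{-1/4}.
$$
Therefore the parameters of Lemma \ref{free} satisfy $\varsigma\le K$ and $\upsilon\le KL^{-1/4}$, both for $Y$ and for
$$
\mathbf Y=\begin{pmatrix}0&I-UY\\ I-YU^*&0\end{pmatrix}.
$$
Here $I-UY$ is restricted to the finite dimensional space ${\rm ran}\,\mathsf E+U\,{\rm ran}\,\mathsf E$. It is the identity on the orthogonal complement.

Apply Lemma \ref{free} with $t=\log L$. With overwhelming probability, $\|Y\|\le K$ and $\cB_0=(I-UY)^{-1}$ has norm at most $K$. Call this event $\mathcal G$; it is independent of $V_1$. A Neumann series in $X_1+X_2$ shows that $\mathcal N\le K_0$ is overwhelming. The bound on $\|X\|$ used only \eqref{Sprop} and the present step, which do not require $\chi$ to be radial or nonnegative. Together with $\|X\|\le CL\|V\|_\infty$, this proves the last assertion.

\emph{Step 3: the mean.} The function
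$$
F(\lambda)=\EE[1_{\mathcal G}(\lambda-\mathbf Y)^{-1}]-\EE_\fr(\lambda-\mathbf Y_\fr)^{-1}
$$
is analytic on a disc $|\lambda|\le r=1/K$. By Lemma \ref{free}, $\|F(\lambda)\|\le KL^{-1/2}|\Im\lambda|^{-5}$ there. On the boundary, $|\lambda^2-r^2|=2r|\Im\lambda|$. The maximum principle for $(\lambda^2-r^2)^5F$ yields $\|F(0)\|\le KL^{-1/2}$, that is,
\begin{equation}\label{meanY}
\|\EE[1_{\mathcal G}\cB_0]-\EE_\fr(I-UY_\fr)^{-1}\|\le KL^{-1/2}.
\end{equation}

With overwhelming probability, $\cB=\cB_0+\cB_0UX_1\cB_0+O(KL^{-1/2})$. By independence, $\EE[1_{\mathcal G}\cB_0UX_1\cB_0]=0$. The same expansion holds in the free model. There the middle term is odd in the low frequency $c_j$, so its vacuum expectation vanishes. Now \eqref{meanY} and \eqref{freebound} complete the proof.
\end{proof}

\noindent\textbf{Nota Bene.}\quad The cutoff $\zeta$ is an $L^C$-Lipschitz function of $V\in L^\infty$, and it is unchanged when $V$ is translated. It equals one on an overwhelming event. On $\{\zeta>0\}$ all the quantities below are bounded by $L^C$. Hence the terms in which a derivative falls on $\zeta$ are $O_*(L^{-10})$, and we omit them.

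\subsection{Focusing through the clutter}

For a density $f$ on $\Sp$, let $\cE_zf(x)=\int_\Sp e^{i\theta\cdot(x-z)}f(\theta)\,d\theta$ be the free wave focused at $z\in\Omega$. Take $y=z$ and $t_0=-\infty$ in Section \ref{eff}, so that $\alpha_0(\theta)=a(z,-\theta)$. Extend $f$ as $4\pi^2\eta(|p|)f(\theta)$. Then $\cE_zf=\int_\RR\Psi_t[f]\,dt$. For admissible $f$, Lemma \ref{packet}(a) gives
\begin{equation}\label{herg}
|\cE_zf(x)|\le K(1+|x-z|)^{-1},\qquad |\cE_zf-v_0[f]|\le KL^{-5}\ \text{ on }\Omega .
\end{equation}
Let $u_0$ be equal to $\cE_zf$ in $\Omega$ and to $v_0[f]$ outside. Then $\|m^{-1}u_0\|_2\le K$. The function $u=(I-GV)^{-1}u_0=m\cB m^{-1}u_0$ coincides in $\Omega$ with the total field for the incident wave $\cE_zf$.

\begin{prop}\label{focus}
Uniformly in $z\in\Omega$ and in admissible $f$,
$$
\zeta\,\big\|u-\cE_z[a(z,-\cdot)f]\big\|_{L^6(\Omega)}=O_*(L^{-1/2}),\qquad \zeta\,\|u\|_{L^3(\Omega)}=O_*(1).
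$$
\end{prop}

\begin{proof}
On $\{\zeta>0\}$ we have $\|m^{-1}u\|_2\le K$. Hence $\|u\|_2\le KL^{1/2}$, and $\|\Pi u\|_6\le K$ by Lemma \ref{schatten}. Now
$$
u=\Pi u+(I-\Pi)u_0+G^\sharp Vu,
$$
where $G^\sharp V$ has norm at most $K\sigma$ on $L^2$ and on $L^6$. Since $(I-\Pi)v_0[f]=0$, a Neumann series and \eqref{herg} give
\begin{equation}\label{high}
\|(I-\Pi)u\|_6\le KL^{-1/2},\qquad \|(I-\Pi)u\|_2\le K .
\end{equation}

Proposition \ref{res} and Lemma \ref{packet}(d) identify the mean field:
\begin{equation}\label{meanfield}
\|m^{-1}(\EE[\zeta u]-v[f])\|_2\le KL^{-1/2}.
\end{equation}
By Lemma \ref{schatten}, Lemma \ref{packet}(b) and \eqref{herg}, it follows that $\EE[\zeta\Pi u]$ is within $KL^{-1/2}$ of $\cE_z[\alpha_0f]$ in $L^6(\Omega)$.

It remains to bound the fluctuation. Regard $\partial u$ as an operator acting on noise directions $k$. Then
\begin{equation}\label{grad}
\partial(\Pi u)=\sigma\,(\Pi m)\,\cB U\,(m\mathcal M_u),\qquad \mathcal M_uk=\chi_L(\phi*k)Ju .
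\end{equation}
Write $m=(m-I)+I$, and use Lemma \ref{schatten} with $b=m-I$ and with $b=\hat\phi$. This gives
\begin{equation}\label{S4}
\|m\mathcal M_u\|_{\fS_4}\le K\|u\|_{L^3(\Omega)}.
\end{equation}
For any scalar $W\in L^3$, H\"older's inequality for Schatten norms yields
$$
\big\|W\,|\partial\Pi u|\,\big\|_2=\|W\partial(\Pi u)\|_{\fS_2}\le K\sigma\|W\Pi m\|_{\fS_4}\|m\mathcal M_u\|_{\fS_4}\le K\sigma\|W\|_3\|u\|_{L^3(\Omega)} .
$$
Thus $\big\|\,|\partial\Pi u|\,\big\|_6\le K\sigma\|u\|_{L^3(\Omega)}$.

Let $e=1_\Omega(u-\cE_z[\alpha_0f])$. By \eqref{herg} and interpolation between $L^2$ and $L^6$,
\begin{equation}\label{L3}
\|u\|_{L^3(\Omega)}\le K+KL^{1/4}\|e\|_6^{1/2}.
\end{equation}
Put $e_r=(\EE[\zeta^r\|e\|_6^r])^{1/r}$, which is finite. Lemma \ref{gauss} and the preceding estimates give
$$
e_r\le C_rKL^{-1/2}\big(1+L^{1/4}e_r^{1/2}\big).
$$
Hence $e_r\le C_rKL^{-1/2}$. The second claim follows from \eqref{L3}.
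\end{proof}

\section{Statistical stability with respect to medium noise}\label{stab}

Expanding a filter in spherical harmonics and applying $P$ and $P'$, we can write
\begin{equation}\label{sep}
w(\theta,\theta')=\sum_j\kappa_j\,f_j^-(\theta)f_j^+(\theta')^*,\qquad \kappa_j\ge0,\quad\sum_j\kappa_j<\infty,
\end{equation}
with $f_j^\pm=Pf_j^\pm$ uniformly bounded in $C^{k_0}$. By Minkowski's inequality, it suffices to prove $O_*$ estimates for one term $f^-(f^+)^*$.

Fix $z$, write $d=d(z)$, and put
$$
f^+_z=f^+/a(z,-\cdot),\qquad f^-_z=f^-/\,\overline{a(z,\cdot)} .
$$
The densities $e^{-d/2}f_z^\pm$ are admissible. Let $u^+$ be the total field with incident wave $\cE_zf_z^+$ in the absence of the inclusion. Let $u^-$ be defined in the same way from $\cE_zf_z^-$, with $G^*$ in place of $G$. Proposition \ref{focus} applies to $u^+$ and to $\mathcal Cu^-$, and gives
\begin{equation}\label{upm}
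\zeta\|u^\pm-\cE_zf^\pm\|_{L^6(\Omega)}=O_*(e^{d/2}L^{-1/2}),\qquad \zeta\|u^\pm\|_{L^3(\Omega)}=O_*(e^{d/2}).
\end{equation}
The resolvent identity splits the image as
\begin{equation}\label{split}
\cI_w(z)=\cI^0+\cI^D,\qquad \cI^0=\la\cE_zf_z^-,Vu^+\ra,\qquad \cI^D=\la u^-,Q(I-RQ)^{-1}u^+\ra .
\end{equation}
A variation $\dot V$ of the medium changes $\cI^0$ at first order by $\la u^-,\dot Vu^+\ra$.

\subsection{Speckle field and main peak}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The speckle.} The single scattering speckle is
$$
\cI^1=(\cK_w[J]*\gamma)(z)=\la\cE_zf^-,V\cE_zf^+\ra .
$$
With pointwise scalar products on the right,
$$
|\partial(\cI^0-\cI^1)|\le C\sigma\big\|\la u^-,Ju^+\ra-\la\cE_zf^-,J\cE_zf^+\ra\big\|_{L^2(\Omega)} .
$$
Since $\frac12=\frac16+\frac13$, the estimates \eqref{upm} show that $\zeta|\partial(\cI^0-\cI^1)|=O_*(e^d/L)$. Put $\mathfrak b(z)=\EE[\zeta\cI^0]$. As $\cI^1$ is centered, Lemma \ref{gauss} gives
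\begin{equation}\label{speck}
\zeta\big(\cI^0-\mathfrak b(z)-\cI^1\big)=O_*(e^d/L).
\end{equation}

\emph{The mean.} If $w$ vanishes on the diagonal, Hadamard's lemma gives $w=\sum_i(\theta_i-\theta_i')w^{(i)}$ with filters $w^{(i)}$. Expand these as in \eqref{sep}. The factor $\theta_i-\theta_i'$ is produced by differentiating at $y=0$ the function
$$
y\mapsto\EE\big[\zeta\,\la\cE_{z+y}f_z^-,V(I-GV)^{-1}\cE_{z+y}f_z^+\ra\big].
$$
Translate the space variable by $y$ and use the stationarity of $\xi$. Moving the focus is then the same as replacing $\chi(x/L)$ by $\chi((x+y)/L)$. Up to a negligible term, the derivative is therefore
$$
L^{-1}\,\EE\big[\zeta\,\la u^-,\sigma(\nabla_i\chi)(x/L)\,\xi J\,u^+\ra\big].
$$
This is at most $Ke^d/L$, by the last assertion of Proposition \ref{res} and the bound $\|m^{-1}u^\pm\|_2\le Ke^{d/2}$. Thus $|\mathfrak b(z)|\le Ke^d/L$, and $\mathfrak b$ may be dropped.

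\emph{The peak.} We work on $\{\zeta>0\}$. Lemma \ref{schatten} with $W=1_D$ gives $\|1_D\Pi m\|\le K\rho$ and $\|1_Dm\|\le C$. Hence $\|1_DRm^{-1}\|\le K$. Next,
$$
mVG1_D=XU\,m\Pi1_D+VG^\sharp1_D+(m-I)VG^\sharp1_D .
$$
The first two terms have norms at most $K\rho$ and $K\sigma$. The third has norm at most $K\sigma$, since $L^2(D)\subset L^{6/5}$ and $\|m-I\|_{L^{6/5}\to L^2}\le K$. As $R-G=RVG$, we get $\|1_D(R-G)1_D\|\le K(\rho+\sigma)$.

We also have $\|1_D\Pi(G+P_0)1_D\|\le K\rho$. By \eqref{Gprop} and the embedding $H^1\subset L^6$, the same holds with $I-\Pi$ in place of $\Pi$. Altogether,
$$
\|1_D(R+P_0)1_D\|\le K(\rho+\sigma)\to0 .
$$
Therefore $I-RQ$ is invertible, and so is $I-G(V+Q)=(I-GV)(I-RQ)$. On $L^2(D)$,
$$
Q(I-RQ)^{-1}=q(I+1_DP_0q)^{-1}+O\big(K(\rho+\sigma)\big).
$$

Put $e^\pm=\cE_zf^\pm(z_D)$ and $r_*=\max_\pm\|u^\pm-\cE_zf^\pm\|_{L^6(\Omega)}$. By H\"older's inequality,
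$$
\|u^\pm-e^\pm\|_{L^2(D)}\le C(\rho^{5/2}+\rho r_*).
$$
Since $P_0$ is invariant under dilations, \eqref{PT} gives
$$
|\cI^D-\rho^3\la e^-,\bM_De^+\ra|\le K\big(\rho^4+\rho^3\sigma+\rho^{5/2}r_*+\rho^2r_*^2\big)\le K(\rho^4+\sigma^2+r_*^2).
$$
Here $\la e^-,\bM_De^+\ra=\cK_w[\bM_D](z-z_D)$, and $\zeta^2r_*^2=O_*(e^d/L)$ by \eqref{upm}.

Together with \eqref{speck}, this proves \eqref{expansion} with overwhelming probability for each $z$, uniformly in $z$. On $\{\zeta=1\}$ all terms are $L^C$-Lipschitz in $z$. A union bound over a net of polynomial size completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{loc}]
In the first case, $\cK_w[J]*\gamma$ is a smooth Gaussian field of variance $O(\sigma^2)$. Its supremum over $\Omega$ is at most $KL^{-1/2}=o(\rho^3)$ with overwhelming probability. In the second case it vanishes identically by \eqref{weights}. In both cases Theorem \ref{main} gives
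$$
\rho^{-3}\TD[w](z)=\Re\cK_w[\bM_D](z-z_D)+o(1)\quad\text{uniformly on }\mathcal Z .
$$
By \eqref{weights}, $\Re\cK_w[\bM_D](x)$ is the integral of $\cos(x\cdot(\theta-\theta'))$ against an almost everywhere positive density. It has a strict global maximum at $x=0$ and tends to zero at infinity. The claim follows.
\end{proof}

\subsection{Sharpness of the depth limit}

The obstruction is the backscattering from the outer layer of the cloud. It is hardly attenuated, yet the compensation amplifies it by $e^d$. We show that the remaining orders of scattering cannot cancel it.

Let $v^+=v[f_z^+]$ be the approximate mean of $u^+$ from \eqref{meanfield}. Let $v^-$ be the corresponding field for $u^-$, obtained by time reversal.

\begin{lem}\label{two}
Let $\Theta$ be a deterministic matrix function with $\|\Theta\|_\infty\le K$ and $\|\Theta\|_{\dot H^{-1/2}}\le KL^{3/2}$. Then
$$
\zeta^2\la u^-,\Theta u^+\ra=\la v^-,\Theta v^+\ra+O_*(e^dL^{1/2}).
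$$
\end{lem}

\begin{proof}
Divide $u^\pm$ and $v^\pm$ by $e^{d/2}$, and put $F^\pm=\zeta\Pi u^\pm$. All these fields have $L^2$ norm at most $KL^{1/2}$. By \eqref{high}, the left side equals $\la F^-,\Theta F^+\ra+O(KL^{1/2})$.

By \eqref{grad}, \eqref{S4} and Proposition \ref{focus}, the operator norms of $\partial F^\pm$ are $O_*(1)$. Lemma \ref{gauss} then shows that $\la F^-,\Theta F^+\ra$ differs from its mean by $O_*(L^{1/2})$.

By the covariance identity, this mean differs from $\la\EE F^-,\Theta\,\EE F^+\ra$ by
$$
\int_0^1\EE\,{\rm tr}\big[\partial F^-(\mathcal W)^*\,\Theta\,\partial F^+(\mathcal W_t)\big]dt .
$$
Insert \eqref{grad} and use H\"older's inequality with Schatten exponents $4,2,4$. By Lemma \ref{schatten}, the integral is at most
$$
K\sigma^2\|m\Pi\,\Theta\,\Pi m\|_{\fS_2}\le KL^{1/2}.
$$
Finally, $\|\EE F^\pm-v^\pm\|_2\le K$ by \eqref{meanfield}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
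The kernel $\cK_{w_1}[J]$ is real, nonzero and square integrable. Hence $\sigma^{-1}(\cK_{w_1}[J]*\gamma)(z)$ is a centered Gaussian whose variance tends to the stated positive limit. Theorem \ref{main} now settles the case $\beta<1/2$, and gives the upper bound for every $\beta$. It remains to prove that, for small $\varepsilon>0$,
\begin{equation}\label{anti}
\mathbb P\big(|\TD[w_1](z)|\le L^{\beta-1-3\varepsilon}\big)\to0 .
\end{equation}

Write $x=z+r\omega$ with $\omega\in\Sp$, and put $\alpha(x)=\exp(i\int_0^r\Sigma(z+t\omega)dt)$. The ratio $\log|\alpha(x)|^{-2}/d(z)$ is a continuous function of $x/L$ which does not depend on $L$. Its supremum over $\{\chi>0\}$ equals one. We can thus fix a closed ball $\mathcal U\subset\{\chi>0\}\setminus\{z_0\}$ such that $|\alpha|^{-2}\ge L^{\beta-\varepsilon}$ on $L\mathcal U$.

On $L\mathcal U$ the distance $r$ is of order $L$. In the integral defining $v[f]$, apply stationary phase in $\theta$, whose critical points are $\pm\omega$. The integration in $|p|$ and $t$ then selects $|p|=1$ and $t=\pm r$. Up to errors $O(KL^{\beta/2-2})$, we find
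\begin{align*}
v^+(x)&=\frac{2\pi}{ir}\Big(\alpha\,e^{ir}f^+(\omega)-\alpha^{-1}e^{-ir}f^+(-\omega)\Big),\\
v^-(x)&=\frac{2\pi}{ir}\Big(\overline\alpha^{\,-1}e^{ir}f^-(\omega)-\overline\alpha\,e^{-ir}f^-(-\omega)\Big).
\end{align*}
By \eqref{weights}, $\la w_1,\bN_\mu\ra=2$ at $(\theta,\theta')=(\omega,-\omega)$. Summing over \eqref{sep}, we obtain
\begin{equation}\label{prod}
\Re\sum_j\kappa_j\la v_j^-(x),Jv_j^+(x)\ra=-\frac{8\pi^2\cos\varphi(x)}{r^2|\alpha|^2}+O(L^{-2}+KL^{\beta-3}),
\end{equation}
where $\varphi(x)=2r+2\int_0^r\Re\Sigma(z+t\omega)\,dt$.

Fix a nonzero $\vartheta\in C_c^\infty(\mathcal U)$ with $\vartheta\ge0$. Put
$$
k(x)=\vartheta(x/L)\cos\varphi(x),\qquad \Theta=\chi_L(\phi*k)J .
$$
On $L\mathcal U$ we have $|\nabla\varphi|=2+O(K/L)$ and $\nabla^2\varphi=O(K/L)$. Hence $\phi*k=\phi_2k+O(K/L)$, where $\phi_2\ne0$ is the value of $\hat\phi$ on $\{|p|=2\}$. Also, $k$ is the divergence of a bounded vector field plus a term $O(K/L)$, both supported in $\Omega$. Therefore $\|k\|_2+\|k\|_{\dot H^{-1}}\le KL^{3/2}$, and Lemma \ref{two} applies to $\Theta$.

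The derivative of $\TD[w_1](z)$ in the noise direction $k$ is $\sigma\Re\sum\kappa_j\la u_j^-,\Theta u_j^+\ra$. By Lemma \ref{two} and \eqref{prod}, with overwhelming probability it equals
$$
-8\pi^2\sigma\phi_2\int\chi_L\,\vartheta(x/L)\frac{\cos^2\varphi}{r^2|\alpha|^2}\,dx+\sigma\,O\big(L+L^{\beta+1/2+\varepsilon}\big).
$$
The integral is at least $C^{-1}L^{1+\beta-\varepsilon}$, and it dominates the error when $\varepsilon<\min(\beta,\frac14)$. Thus, on an overwhelming event on which $\zeta=1$, the derivative in the unit direction $k/\|k\|_2$ has a fixed sign and modulus at least $2L^{\beta-1-2\varepsilon}$.

Write $\mathcal W=\mathcal W^\perp+g\,k/\|k\|_2$, where $g$ is a standard Gaussian independent of $\mathcal W^\perp$. Fix $T$ and a large $N$. By Fubini's theorem, with probability tending to one in $\mathcal W^\perp$, the above event holds for all $g\in[-T,T]$ outside a set of length $L^{-N}$. Within distance $L^{-C}$ of a good value of $g$, the second derivative in $g$ is bounded by $L^C$. Hence $\TD[w_1](z)$ is monotone in $g$ on all of $[-T,T]$, with slope at least $L^{\beta-1-2\varepsilon}$ in modulus.

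The probability in \eqref{anti} is therefore at most $o(1)+\mathbb P(|g|>T)+CL^{-\varepsilon}$. Let $L\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Conclusions}\label{conc}

We have analyzed topological derivative based imaging for the Maxwell equations in a multiply scattering medium. After compensation for the mean attenuation, the image retains its free space peak and its single scattering speckle, up to a remainder of order $e^{d}/L$. For the filter $w_1$ this order is exact up to $L^{o(1)}$, and multiple scattering takes over at $\frac12\log L$ mean free paths. For an inclusion of the type opposite to the clutter, the filter $w_2$ leaves only that remainder.

The results concern full aperture far field data and a Gaussian medium of known law. The variance profile is radial, although the realizations and the position of the inclusion are not. This symmetry is used only for the escape function in Appendix \ref{appB}. The lower bound is proved for $w_1$. We do not prove it for every filter, and it says nothing about nonlinear reconstruction methods.

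\appendix

\section{Proof of Lemma \ref{packet}}\label{appA}

(a) Stationary phase on the sphere gives
$$
\int_\Sp e^{ir\theta\cdot x}f(r\theta)\,d\theta=\sum_\pm e^{\pm ir|x|}f_\pm(r,x),
$$
where $f_\pm$ and their first six $r$-derivatives are bounded by $K(1+|x|)^{-1}$. Integrate by parts six times in $r$.

(b) We have $\widetilde\alpha_0=\alpha_0$, and the $t$-derivative of $\widetilde\alpha_t$ is $O(K/L)$ in $C^{k_0}(\Sp)$. Thus $\widetilde\alpha_t-\psi(t/L)\alpha_0$ is $O(K|t|/L)$ in $C^{k_0}(\Sp)$. Insert this in (a) and integrate in $t$.

(c) Write $F(x)=\int e^{ip'\cdot x/L}\widetilde F(p')\,dp'$, where $\int(1+|p'|^2)|\widetilde F|\,dp'\le K/L$. Multiplication by $e^{ip'\cdot x/L}$ translates the Fourier transform by $p'/L$. For $|t|\le7L$ and $\frac12\le|p|\le2$, Taylor's formula gives
$$
t\,|p-p'/L|=t|p|-t\theta\cdot p'/L+O(|p'|^2/L).
$$
Consequently
$$
\big\|e^{ip'\cdot x/L}\Psi_t[\widetilde\alpha_tf]-\Psi_t[e^{ip'\cdot(y+t\theta)/L}\widetilde\alpha_tf]\big\|_2\le K(1+|p'|^2)/L .
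$$
Integrate in $p'$ and $t$, and recall that $\widetilde\alpha_t=\alpha_t$ wherever $F(y+t\theta)\ne0$.

(d) Let $r_0=\int_{t_0}^\infty\Psi_t[\Sigma(y+t\theta)\alpha_tf]\,dt$. Plancherel's theorem in $t$ gives $\|r_0\|_2\le KL^{-1/2}$. By (c), $r_1=\Sigma v[f]-r_0$ satisfies $\|r_1\|_2\le K/L$. The definitions of $h$ and $\widetilde\alpha_t$ give exactly $v[f]-v_0[f]=h(|p|)r_0$. Hence
$$
(I-G\Sigma)v[f]-v_0[f]=(h(|p|)P-G)r_0-Gr_1 .
$$
By \eqref{Gprop} and $\|m^{-1}G\|\le CL^{1/2}$, applying $m^{-1}$ to the right side gives a vector of norm at most $KL^{-1/2}$. Conclude with $m^{-1}(I-G\Sigma)^{-1}m=\cB_\Sigma$. \qed

\section{Proof of Lemma \ref{ladder}}\label{appB}

Call an operator $A$ \emph{negligible} if $\|mAm\|\le KL^{-1/2}$. This holds if $\|A\|\le K\sigma^2L^{-1/2}$.

\medskip\noindent\emph{Step 1: reduction to wave packets.} Let $A=G_1TG_2$ with $G_1,G_2\in\{G,G^*\}$ and $\|T\|\le K/L$. Put $\Pi_+=\eta(|p|)P$. Since $G(I-\Pi_+)$ is uniformly bounded,
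$$
A-\Pi_+A\Pi_+=A_1m+mA_2,\qquad \|A_1\|+\|A_2\|\le KL^{-1/2}.
$$
By \eqref{Sprop}, $\cS(A-\Pi_+A\Pi_+)$ is negligible. By Schur's test, $\cS(A)$ is therefore determined up to a negligible operator once the kernel of $\Pi_+A\Pi_+$ is known up to $O(KL^{-1/2})$, for $x,y\in\Omega$ with $|x-y|\le C$.

For unit vectors $e,e'\in\CC^6$, the corresponding entry of that kernel is
\begin{equation}\label{entry}
\la\Psi_0[f'],A\Psi_0[f]\ra,\qquad f=\eta Pe,\quad f'=e^{-ip\cdot(x-y)}\eta Pe' .
\end{equation}
Take $t_0=0$ in Section \ref{eff}, so that $\alpha_0=1$. By \eqref{Gprop}, $G\Psi_0[f]=iv_0[f]+O(K)$ in $L^2$. Lemma \ref{packet}(d) and $\|m^{-1}GT_\Sigma\|\le KL^{-1/2}$ then give
\begin{equation}\label{source}
\begin{gathered}
\big\|m^{-1}\big((G_\Sigma-G)\Psi_0[f]-i(v[f]-v_0[f])\big)\big\|_2\le KL^{-1/2},\\
\|G_\Sigma\Psi_0[f]-iv[f]\|_2\le K .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: the self-energy.} We have $\|m\Psi_0[f']\|_2+\|\Psi_0[f']\|_1\le K$. For $A=G_\Sigma-G=GT_\Sigma G$, the entry \eqref{entry} is thus $O(KL^{-1/2})$, by \eqref{source} and Lemma \ref{packet}(b). So $\cS(G_\Sigma-G)$ is negligible. Also $\cS(G)-\Sigma=\sigma^2\chi_L(S-s)\chi_L$ is negligible, by \eqref{sg} and Lemma \ref{shell}. This proves the first assertion.

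\medskip\noindent\emph{Step 3: an escape function.} Since $\nu$ is radial, we can define
$$
\Lambda_0(x)=2+\frac{1-\mathsf g}L\int_{|x|}^\infty\nu(r)\,r\,dr,\qquad
\Lambda=\Lambda_0-\frac{\theta\cdot x}L,\qquad \Lambda'=\Lambda_0-\mathsf g\,\frac{\theta\cdot x}L .
$$
On $\overline\Omega\times\Sp$, both $\Lambda$ and $\Lambda'$ lie in $[1,K]$, and
$$
\theta\cdot\nabla\Lambda-\nu\Lambda=-\nu\Lambda'-L^{-1}.
$$
Multiply by $|\alpha_t|^2=\exp(-\int_0^t\nu(y+t'\theta)dt')$, and integrate along the ray from $y$ to $\partial\Omega$. Since $\nu\Lambda'\le K/L$, there is $K_1=(\log L)^C$ such that
\begin{equation}\label{escape}
\Lambda_1(y,\theta):=\int_0^\infty|\alpha_t(\theta)|^2(\nu\Lambda')(y+t\theta,\theta)\,dt\le(1-1/K_1)\,\Lambda(y,\theta).
\end{equation}

Define the Hermitian matrix function $Z(x)=\nu(x)\big(\Lambda_0(x)I-\mathsf g\,\cD(x/L)\big)$. It satisfies
$$
\nu\le Z\le K/L,\qquad PZP=\nu\Lambda'P .
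$$

\medskip\noindent\emph{Step 4: one collision.} The operator $A=G_\Sigma^*ZG_\Sigma$ has the form required in Step 1. By \eqref{source} and Lemma \ref{packet}(c), the entry \eqref{entry} equals, up to $O(KL^{-1/2})$,
$$
\frac1{(2\pi)^3}\int_\Sp\int_0^\infty\!\!\int_0^\infty\overline{\widetilde\alpha_{t'}}\,\alpha_t\,(\nu\Lambda')(y+t\theta,\theta)\,\varrho_\theta(t-t')\,\la e',Pe\ra\,dt'\,dt\,d\theta,
$$
where
$$
\varrho_\theta(t)=\int_0^\infty e^{-it(r-1)+ir\theta\cdot(x-y)}\eta(r)^2r^2\,dr .
$$
The functions $\varrho_\theta$ form a bounded set of Schwartz functions, and $\int\varrho_\theta\,dt=2\pi e^{i\theta\cdot(x-y)}$. Replacing $\widetilde\alpha_{t'}$ by $\alpha_t$, and then extending the $t'$-integral to $\RR$, costs $O(K/L)$.

For a function $F(y,\theta)$, let $\mathcal L_F$ be the operator with kernel
$$
\frac{\sigma^2}{4\pi^2}\chi_L(x)\chi_L(y)C_\xi(x-y)\int_\Sp e^{i\theta\cdot(x-y)}JP(\theta)J\,F(y,\theta)\,d\theta .
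$$
We have just shown that $\Phi(Z)-\mathcal L_{\Lambda_1}$ is negligible. Next,
$$
\mathcal L_\Lambda=\sigma^2\chi_L\Big(S_0\,\chi_L\Lambda_0-\sum_{j=1}^3S_j\,\chi_L\frac{x_j}L\Big).
$$
Apply Lemma \ref{shell} to the symbols $S_0-2\Im s$ and $S_j-2\mathsf g(\Im s)\cD(e_j)$, where $(e_j)$ is the standard basis of $\RR^3$. They satisfy its hypothesis by \eqref{sg}. It follows that $\mathcal L_\Lambda-Z$ is negligible.

Finally, $F=(1-1/K_1)\Lambda-\Lambda_1$ is nonnegative by \eqref{escape}, and it is $K/L$-Lipschitz in $y$. Replacing $F(y,\theta)$ by $\sqrt{F(x,\theta)F(y,\theta)}$ turns $\mathcal L_F$ into a positive operator. The change is negligible, because
$$
\big|\sqrt{F(x,\theta)F(y,\theta)}-F(y,\theta)\big|\le|F(x,\theta)-F(y,\theta)| .
$$
Combining these three facts, we obtain
$$
\Phi(Z)\le(1-1/K_1)Z+\varepsilon_L\,m^{-2},\qquad \varepsilon_L=KL^{-1/2}.
$$

\medskip\noindent\emph{Step 5: iteration.} By \eqref{BS} and \eqref{Sprop},
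$$
\Phi(m^{-2})\le K\cS(m^2)\le K\nu\le KZ .
$$
For large $L$, the operator $Z'=Z+2\varepsilon_Lm^{-2}$ therefore satisfies $\Phi(Z')\le(1-\frac1{2K_1})Z'$. Moreover $\Phi(m^{-2})\le KZ'$ and $Z'\le Km^{-2}$. Since $\Phi$ preserves positivity,
$$
\Phi^{j+1}(m^{-2})\le K\Big(1-\frac1{2K_1}\Big)^jm^{-2}\qquad\text{for all }j\ge0 .
$$
This is the second assertion. \qed

\end{document}
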